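# Birds of a Feather: Sharp Reservoir Sizes for Matching in a Gaussian Polynomial Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Experiment Reservoir Surrogate (ERS) of Hartog et al. (2026) predicts a long-term treatment effect by matching a new experiment to past ones and running a linear regression on the matches. We ask how far a better choice of matches can improve it. In our model there are $d$ standard Gaussian short-term effects. The long-term effect is an affine function of them, plus a random homogeneous harmonic polynomial of degree $p\ge2$, plus Gaussian noise. The regression is unregularized, and the matching does not use long-term outcomes. As $d\to\infty$, we determine the number $n$ of past experiments needed to remove a fixed fraction of the error of unmatched regression. With convex neighborhoods, which cover every norm and cosine distance, $\log n\asymp d$. With star-shaped neighborhoods, $\log n\asymp d^{(p-1)/(p+1)}$. With arbitrary matching, $n\asymp d^{(3p-1)/2}$, and an explicit metric attains this order. For $p=2$, changing only the metric thus reduces the reservoir from exponential size to $d^{5/2}$, but no matching reaches the order $d^2$ that suffices for other estimators.

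## 1 Introduction

Experimentation platforms must usually decide on a launch before its long-term effect can be measured. The surrogate index (Athey et al., 2025) imputes that effect from individual-level data. Hartog et al. (2026) instead use a reservoir of $n$ completed experiments, each summarized by its daily average treatment effects (ATEs). Their method, ERS, finds the experiments whose $d$ short-term ATEs are closest to those of the target. It then regresses the long-term ATE on the short-term ATEs within that group.

Matching is meant to remove the approximation error that a global linear regression incurs on a nonlinear trend. For fixed $d$, Hartog et al. show that it does so, with excess mean squared error $O_{\mathbb P}(n^{-4/(d+4)})$. They leave the metric to the user, suggest adding further covariates, and name the curse of dimensionality as a topic for future work. Over all smooth trends, no method avoids that curse (Stone, 1982). But this says nothing about simple trends, such as pairwise interactions between days. Can ERS learn these from a reservoir of moderate size, if necessary with a better metric?

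Matching followed by regression goes back at least to Rubin (1973), and local linear regression is well understood in fixed dimension (Stone, 1977; Ruppert and Wand, 1994). Limits of local methods are known for matching without adjustment (Abadie and Imbens, 2006), for trees that average within leaves (Tan et al., 2022), and for all pairing rules in matched-pair designs (Cytrynbaum, 2026). Bettinger et al. (2026) study how neighborhood shape affects local averaging. Zavatone-Veth and Pehlevan (2024) derive heuristic high-dimensional limits for kernel averages.

These results do not answer our question. Least squares weights can be negative, so ERS can extrapolate from matches that are far from the target. We determine how far it can extrapolate. For Gaussian covariates, a random harmonic trend of degree $p$, unregularized regression and outcome-blind matching, the following reservoir sizes are necessary and sufficient.

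| Procedure | Degree $p$ | Degree 2 |
|---|---|---|
| ERS, convex neighborhoods | $\exp\Theta(d)$ | $\exp\Theta(d)$ |
| ERS, star-shaped neighborhoods | $\exp\Theta(d^{(p-1)/(p+1)})$ | $\exp\Theta(d^{1/3})$ |
| ERS, any matching | $\Theta(d^{(3p-1)/2})$ | $\Theta(d^{5/2})$ |
| Any estimator | $\Theta(d^p)$ | $\Theta(d^2)$ |

The last row is a standard parameter count, familiar from kernel regression (Ghorbani et al., 2021). To our knowledge the first three rows are new. Each lower bound covers every rule in its class.

Section 2 defines the model and the three classes of rules. Section 3 reduces the problem to extrapolating a single polynomial and then treats each class in turn. Section 4 concludes. Proofs are in Appendix A.

## 2 The Model and the Matching Rules

### 2.1 Setting

Let $X_i\in\mathbb R^d$ be the short-term ATEs of experiment $i$, and let $Y_i$ be its long-term ATE. The reservoir is $i=1,\dots,n$ and the target is $i=0$. As in the theory of Hartog et al., where $d$ is called $t_0$, the ATEs are observed without sampling error.

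Fix $p\ge2$, let $d\ge4$, and write $\gamma=N(0,I_d)$. Let $\mathcal H_p\subset L^2(\gamma)$ be the space of homogeneous harmonic polynomials of degree $p$. It has dimension $D\asymp d^p$ and is orthogonal to the affine functions (Axler et al., 2001, Chapter 5). It contains every product of $p$ distinct daily ATEs. For $p=2$, it consists of the quadratic forms with zero trace.

**Assumption 1.** For $i=0,\dots,n$,
$$
Y_i=r(X_i)+\xi_i,\qquad r=\ell_0+f,\qquad X_i\sim\gamma,\qquad \xi_i\sim N(0,1).
$$
Here $\ell_0$ is an unknown affine function and $f$ is uniform on the unit sphere of $\mathcal H_p$. The variables $f$, $X_i$ and $\xi_i$ are all independent.

The risk of a prediction $\hat\tau$ is its expected mean squared error minus the irreducible error:
$$
R=\sup_{\ell_0}\mathbb E\{\hat\tau-r(X_0)\}^2 .
$$
Unmatched linear regression has approximation error $\|f\|^2=1$. Thus $1-R$ is the fraction of this error that a procedure removes.

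Lower bounds on $R$ also hold for the worst $f$. Conversely, by Schur's lemma, randomly rotating the covariates before matching makes the risk of ERS the same for every unit $f$.

### 2.2 Three classes of rules

A *matching rule* maps $(X_0,\dots,X_n)$ measurably to a set $I\subset\{1,\dots,n\}$ with $|I|\ge d+1$. ERS fits ordinary least squares with an intercept on $I$ and evaluates the fit at $X_0$.

A *distance-based rule* selects the $k$ experiments with the smallest $\delta(X_i,X_0)$, where $k$ is fixed in advance. We require that $\delta\ge0$, that $\delta(x_0,x_0)=0$, and that $\delta(X_1,x_0)$ have no atoms for almost every $x_0$. Symmetry is not required. A *ball* is a set $\{x:\delta(x,x_0)\le h\}$.

**Definition 2.1.** A distance-based rule is *convex* if, for almost every $x_0$, every ball of Gaussian measure below $1/2$ is convex. It is *star-shaped* if every such ball contains the segment from each of its points to $x_0$.

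Every nonzero seminorm gives a convex rule. This covers weighting the days, dropping days, and matching on fixed linear summaries. So does *cosine matching*, which uses the Euclidean distance between vectors scaled to unit length. This is how we read the normalized distance that Hartog et al. use in their application. Every convex rule is star-shaped, as is every rule whose distance is nondecreasing along rays from the target.

## 3 Theory of Matching in High Dimension

Assumption 1 holds throughout. The constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$ unless stated otherwise. For a distance-based rule, put $\Lambda=\log(en/k)$.

### 3.1 Reduction to extrapolation

Write $S=|X_0|$, $u=X_0/S$ and $m=\mathbb ES^{2p}=d(d+2)\cdots(d+2p-2)$. For $x\in\mathbb R^d$, let $s=u'x$. Up to scale, exactly one element of $\mathcal H_p$ is invariant under the orthogonal maps fixing $u$. It is
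$$
H(x)=\sum_{0\le j\le p/2}c_j\,s^{p-2j}|x-su|^{2j},\qquad c_0=1,\quad c_{j+1}=-\frac{(p-2j)(p-2j-1)}{(2j+2)(2j+d-1)}\,c_j. \tag{1}
$$
The recursion expresses that $H$ is harmonic. Note that $|c_j|\lesssim d^{-j}$ and $H(X_0)=S^p$.

**Proposition 3.1.** *For any matching rule, $\hat\tau=\sum_{i\in I}w_iY_i$, where $w_i=\omega(X_i)$ for an affine function $\omega$ determined by the covariates. Let $W^2=\sum_Iw_i^2$ and $\lambda=\sum_Iw_iH(X_i)$. Then $\sum_Iw_i\ell(X_i)=\ell(X_0)$ for every affine $\ell$, and $\omega(X_0)=W^2$. Moreover,*
$$
\mathrm{Loss}:=\mathbb E\big[\{\hat\tau-r(X_0)\}^2\mid X_0,\dots,X_n\big]\ \ge\ \frac{(S^p-\lambda)^2}{m}+W^2 . \tag{2}
$$

The function $H$ has order one at a typical experiment and order $d^{p/2}$ at the target. By (2), a useful rule must bridge this gap with weights of bounded norm.

### 3.2 Limits of ordinary matching: convex rules

**Theorem 3.2.**

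- **Lower bound.** *Every convex rule satisfies*
$$R\ge1-C(\Lambda/d)^{(p-1)/2}.$$
- **Cosine matching.** *Suppose $d\ge C$, $d^3\le k\le n/3$ and $n\le e^{d^2}$. With $\rho=\sqrt{1-(k/n)^{2/d}}$, cosine matching satisfies*
$$R=\{1-p\rho^{p-1}+(p-1)\rho^p\}^2+O(d^{-1/2}).$$

When $\log n=o(d)$, no norm and no fixed number of matches removes a nonvanishing fraction of the approximation error. For $p=2$, the second formula becomes $(1-\rho)^4+O(d^{-1/2})$. In its range, cosine matching removes a fraction of order $\sqrt{\Lambda/d}$ whenever $C\le\Lambda\le d$. It is then optimal among convex rules with the same $k$, up to a constant factor.

### 3.3 Does dropping convexity help? Star-shaped rules

**Theorem 3.3.**

- **Lower bound.** *Every star-shaped rule satisfies*
$$R\ge1-C\Lambda^{(p+1)/2}d^{-(p-1)/2}.$$
- **Upper bound.** *Fix $M\ge C$. For all sufficiently large $d$, there are $n\le\exp\{6M^2d^{(p-1)/(p+1)}\}$ and a star-shaped rule with $R\le CM^{-2(p+1)}$.*

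Both lower bounds rest on one fact: regression on a star-shaped ball extrapolates by at most $O(\sqrt{d\Lambda})$ standard deviations. On such a ball, $H$ can vary by $\Lambda^{p/2}$. On a convex ball, it stays within $\Lambda^{(p-2)/2}$ of an affine function in root mean square, which accounts for the difference. The upper bound uses three thin wedges that meet at the target.

### 3.4 Benefit of a different metric: arbitrary rules

Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$ for $N(0,1)$, and let $J=\mathrm{diag}(1,-1,1,\dots)$. For $\eta>0$, define
$$
\Psi(x,x_0)=d^{p/2-1}\,x'(I_d+J/\eta)\,x_0-\mathrm{He}_p\big(x'x_0/\sqrt d\big).
$$
Put $\delta_\eta(x,x_0)=2-e^{-|\Psi(x,x_0)|}$ for $x\ne x_0$, and $\delta_\eta(x_0,x_0)=0$. This is a metric, because it is symmetric and its nonzero values lie in $[1,2)$.

**Theorem 3.4.**

- **Lower bound.** *Every matching rule, distance-based or not, satisfies*
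$$R\ge1-C\big(n/d^{(3p-1)/2}\big)^{1/2}.$$
- **Upper bound.** *Fix $0<\eta\le c$. Let $k=\lceil\eta^{-2}d^p\rceil$ and $n=\lceil\eta^{-2}d^{(p-1)/2}k\rceil$. For all sufficiently large $d$, matching with $\delta_\eta$ gives $R\le C\eta^2$.*

This metric selects experiments on which one linear function of the ATEs nearly equals $\mathrm{He}_p(s)$. On those matches, a linear regression acts as a polynomial regression in the direction of the target. It needs about $d^p$ matches, and only a fraction of order $d^{-(p-1)/2}$ of the reservoir qualifies. The lower bound shows that no other selection avoids this loss.

### 3.5 Summary of comparisons

For completeness, we record the standard benchmark.

**Proposition 3.5.** *Every estimator satisfies $R\ge1-(2n+2)/D$. If $n\ge Cd^p$, some estimator satisfies $R\le Cd^p/n$.*

Fix $\varepsilon\in(0,1)$. For each class of procedures, consider the least $n$ at which some member has $R\le\varepsilon$.

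**Corollary 3.6.** *As $d\to\infty$, with constants depending on $p$ and $\varepsilon$,*
$$
\log n_{\rm convex}\asymp d,\qquad \log n_{\rm star}\asymp d^{\frac{p-1}{p+1}},\qquad n_{\rm matching}\asymp d^{\frac{3p-1}2},\qquad n_{\rm all}\asymp d^p .
$$

For the convex upper bound, take $k=d^3$ and $n=\lceil ke^{Md}\rceil$ in Theorem 3.2, with $M$ large. The other bounds follow directly from the preceding results.

Hartog et al. assume covariates with compact convex support. Their regularity condition (Assumption 4) holds for $(X_i,Y_i)$ if each $X_i$ is conditioned on $|X_i|^2\le C(d+\log n)$. Appendix A.1 shows that the lower bounds in Theorems 3.2–3.4 survive this truncation.

## 4 Conclusion

In this model, the shape of the neighborhoods determines what ERS can learn. Norms and cosine distance need exponentially many experiments, even for pairwise interactions. A different metric needs only polynomially many. Every outcome-blind matching rule still needs a reservoir larger by a factor of order $d^{(p-1)/2}$ than a direct polynomial fit.

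Our constructions use knowledge of $p$ and of the Gaussian design, so they establish what is possible rather than recommend a default. The constants are unspecified, and the results do not contradict the gains that Hartog et al. report at $d=14$. Regularized regression is not covered. Neither is choosing the metric or $k$ from long-term outcomes, as cross-validation does.

## References

- Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
- Athey, S., Chetty, R., Imbens, G. W. and Kang, H. (2025). The surrogate index. *Review of Economic Studies*.
- Axler, S., Bourdon, P. and Ramey, W. (2001). *Harmonic Function Theory*, 2nd ed. Springer.
- Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* 12.
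- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.
- Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- De, A., Nadimpalli, S. and Servedio, R. A. (2022). Convex influences. *ITCS*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics* 49.
- Hartog, W., Lei, L., Rahurkar, M., Sahni, N. and Tang, Y. (2026). Many hands make light work: long-term effect inference for the experiment reservoir. arXiv:2610.36352.
- Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50.
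- Rubin, D. B. (1973). The use of matched sampling and regression adjustment to remove bias in observational studies. *Biometrics* 29.
- Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Annals of Statistics* 22.
- Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.
- Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models. *AISTATS*. arXiv:2110.09626.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zavatone-Veth, J. A. and Pehlevan, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

## A Proofs

**The ball of matches.** For a distance-based rule, let $B$ be the ball whose radius is the $(k+1)$th smallest distance, with $B=\mathbb R^d$ if $k=n$. Put $\alpha=\gamma(B)$ and $\nu=\gamma(\cdot\mid B)$, and write $\|\cdot\|_a$ for the $L^a(\nu)$ norm.

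The distances have no atoms. Hence, given $(X_0,B)$, the matches in random order are i.i.d. from $\nu$. Also $\alpha$ is independent of $X_0$, and is $\mathrm{Beta}(k+1,n-k)$ when $k<n$. Consequently,
$$
\mathbb E\alpha^{-1}=n/k,\qquad \mathbb E\alpha^{-6}\le n^6\ \ (k\ge6),\qquad \mathbb P(|\alpha n/k-1|>1/2)\le2e^{-ck}. \tag{3}
$$

We use two standard facts.

**(F1)** For a class of sets $A$ of VC dimension $O(d)$, a fixed function $\psi$, and $k$ i.i.d. observations,
$$
\mathbb E\sup_A\Big|\sum_i\{(\psi1_A)(X_i)-\mathbb E\psi1_A\}\Big|\lesssim(kd\,\mathbb E\psi^2)^{1/2}
$$
(van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Apply this to the slabs $\{|\ell|\le b\}$, with $\ell$ affine, and use the bounded differences inequality. If $k\ge C_ad$, all slabs then have empirical frequency within $a$ of their probability, outside an event of probability $e^{-c_ak}$.

**(F2)** If $B$ is convex, then $\mathrm{Var}_\nu\psi\le\mathbb E_\nu|\nabla\psi|^2$ for smooth $\psi$ (Brascamp and Lieb, 1976). Also $\|\ell\|_a\le C_a\|\ell\|_2$ for affine $\ell$ (Borell, 1974).

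### A.1 Proof of Proposition 3.1

Let $\tilde x=(1,x')'$ and $G=\sum_I\tilde X_i\tilde X_i'$. This matrix is almost surely invertible, and $\omega(x)=\tilde X_0'G^{-1}\tilde x$. Thus $\sum_Iw_i\tilde X_i=\tilde X_0$, so the weights reproduce affine functions. Applying this to $\omega$ gives $\omega(X_0)=W^2$. In particular, the error of ERS does not depend on $\ell_0$, and we set $\ell_0=0$ when analyzing it.

Let $K(x,y)=\mathbb E_ff(x)f(y)$. This kernel is orthogonally invariant, and $K(\cdot,y)\in\mathcal H_p$. Homogeneity and $\|f\|=1$ give $K(x,x)=|x|^{2p}/m$. Uniqueness in (1) then gives $K(x,X_0)=S^pH(x)/m$.

With $\mathcal E=\sum_Iw_if(X_i)-f(X_0)$, we have $\mathrm{Loss}=\mathbb E_f\mathcal E^2+W^2$. By Cauchy–Schwarz,
$$
\mathbb E_f\mathcal E^2\ge\frac{\{\mathbb E_f\,\mathcal Ef(X_0)\}^2}{K(X_0,X_0)}=\frac{(\lambda-S^p)^2}m.\qquad\square
$$

**The gain.** Put $g=(S^{2p}/m-\mathrm{Loss})_+$ and $\kappa=2S^p/m$. Then $R\ge1-\mathbb Eg$, and (2) implies
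$$
g\le S^{2p}/m,\qquad g\le(\kappa\lambda-W^2)_+,\qquad g>0\ \Rightarrow\ W^2\le S^{2p}/m. \tag{4}
$$
We prove each lower bound for ERS by bounding $\mathbb Eg$.

This also covers the truncated design. The event $E$ that all $|X_i|^2\le C(d+\log n)$ has probability at least $1-e^{-d}$. Therefore
$$
\mathbb E[\mathrm{Loss}\mid E]\ge\mathbb E[S^{2p}1_E]/m-\mathbb Eg\ge1-Ce^{-d/2}-\mathbb Eg .
$$

### A.2 Proof of the lower bounds in Theorems 3.2 and 3.3

We start with a lemma. Differentiating Gaussian measure under dilations is a known device; see De et al. (2022). Here the dilation is centered at the target.

**Lemma A.1.** *Suppose $B$ is star-shaped about $X_0$, and $\ell$ is affine with $\ell(X_0)=1$. For $0<b\le1/2$,*
$$
\nu(|\ell|\le b)\le3b\,\|d-x'(x-X_0)\|_1 .
$$

*Proof.* Write $x=X_0+e^t\theta$ with $|\theta|=1$. Given $\theta$, the variable $t$ has density $\pi(t)\propto\exp(td-|x|^2/2)$ on an interval $(-\infty,t_\theta)$. On this interval $\pi'=\{d-x'(x-X_0)\}\pi$, and $\pi(-\infty)=0$. Hence
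$$
\sup\pi\le\int|\pi'|=\mathbb E_\nu\big[\,|d-x'(x-X_0)|\ \big|\ \theta\big].
$$
Along the ray, $\ell=1-a_\theta e^t$ for some $a_\theta$. So $|\ell|\le b$ confines $t$ to an interval of length $\log\frac{1+b}{1-b}\le3b$. Averaging over $\theta$ proves the lemma. $\square$

**Step 1: moments.** Both bounds are trivial if $\Lambda>d$, so assume $\Lambda\le d$. Let $\Lambda_B=\log(e/\alpha)$. By (3), $\mathbb P(\Lambda_B>\Lambda+t)\le e^{-t}$. Hence $\mathbb E\Lambda_B^a\le C_a\Lambda^a$ for each fixed $a>0$.

The event $\{S^2\le2d,\ \Lambda_B\le2d\}$ fails with probability $O(e^{-cd})$. By (4) and Cauchy–Schwarz, its complement contributes $O(e^{-cd})$ to $\mathbb Eg$. Fix $(X_0,B)$ in this event.

Since $\nu\le\gamma/\alpha$, every function $\psi$ satisfies $\|\psi\|_a\le e\|\psi\|_{L^{a\Lambda_B}(\gamma)}$ for $a\ge1$. Gaussian and chi-squared moment bounds give, for fixed $a$,
$$
\|s\|_a\lesssim\sqrt{\Lambda_B},\qquad \big\||x|^2-d\big\|_a\lesssim\sqrt{d\Lambda_B}\lesssim d. \tag{5}
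$$

**Step 2: weights.** We claim that, outside an event of conditional probability $e^{-cd}$,
$$
g>0\ \Rightarrow\ kW^2\lesssim d\Lambda_B. \tag{6}
$$
If $k\le Cd$, this follows from (4).

For larger $k$, we use the small-ball method of Koltchinskii and Mendelson (2015). Take $b=c/\sqrt{d\Lambda_B}$. By Lemma A.1 and (5), $\nu(|\ell|\le b)\le1/4$ for every affine $\ell$ with $\ell(X_0)=1$. If $\alpha\ge1/2$, the ball need not be star-shaped, but the same bound follows from $\nu\le2\gamma$ and the lemma applied to $\mathbb R^d$.

By (F1), outside an event of probability $e^{-ck}$, each such $\ell$ satisfies $|\ell|>b$ on at least half of the matches. Taking $\ell=\omega/W^2$ gives $W^{-2}=\sum_I\ell(X_i)^2\ge kb^2/2$. This proves (6).

**Step 3: conclusion.** For any affine $\ell$ determined by $(X_0,B)$,
$$
\lambda=\ell(X_0)+\sum_Iw_i(H-\ell)(X_i).
$$
Cauchy–Schwarz, (4) and (6) give
$$
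\mathbb E[g\mid X_0,B]\lesssim d^{-p/2}\Big\{|\ell(X_0)|+\sqrt{d\Lambda_B}\,\|H-\ell\|_2\Big\}+e^{-cd}. \tag{7}
$$

For a star-shaped rule, take $\ell=0$. By (1) and (5), $\|H\|_2\lesssim\Lambda_B^{p/2}$. Averaging (7) proves the lower bound in Theorem 3.3.

For a convex rule, let $\mu=\mathbb E_\nu s$ and take $\ell=\mu^p+p\mu^{p-1}(s-\mu)$. Then
$$
H-\ell=Q_1+Q_2,\qquad Q_1=\sum_{j\ge2}\binom pj\mu^{p-j}(s-\mu)^j,\qquad Q_2=H-s^p. \tag{8}
$$
We have $\|s-\mu\|_{2p}\lesssim1$, by (F2) if $\alpha<1/2$ and by (5) otherwise. Also $|\mu|\lesssim\sqrt{\Lambda_B}$. Together with (1) and (5), this gives
$$
\|Q_1\|_2+\|Q_2\|_2\lesssim\Lambda_B^{(p-2)/2},\qquad|\ell(X_0)|\lesssim\sqrt d\,\Lambda_B^{(p-1)/2}.
$$
Averaging (7) proves the lower bound in Theorem 3.2. $\square$

### A.3 Proof of the lower bound in Theorem 3.4

Call $\ell(x)=\beta_0+\beta'x$ *normalized* if $\beta_0^2+|\beta|^2=1$.

**Lemma A.2.** *For normalized $\ell$ and $b>0$,*
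$$
\mathbb E_\gamma\big[(1+|H|)^4\,1\{|\ell|\le b\}\big]\lesssim b,\qquad \mathbb E_\gamma\big[H^2\,1\{|\ell|\le b|H|\}\big]\lesssim b .
$$

*Proof.* Write $\ell=\beta_0+\sigma N$, where $\sigma=|\beta|$ and $N$ is the coordinate of $x$ along $\beta$ (any coordinate if $\beta=0$). By (1), $|H|\lesssim(|s|+|x|/\sqrt d)^p$. Hence $\mathbb E[(1+|H|)^4\mid N]\lesssim(1+|N|)^{4p}$. This settles the first bound for $b\ge1/4$.

For $b<1/4$, the event is empty if $\sigma=0$. Otherwise it confines $N$ to an interval of length $2b/\sigma$. On that interval $1/\sigma\le2(1+|N|)$, because either $\sigma\ge1/2$ or $\sigma|N|\ge\sqrt3/2-1/4>1/2$. The expectation is therefore at most $Cb\sup_t(1+|t|)^{4p+1}e^{-t^2/2}\lesssim b$.

For the second bound, split according to $2^j\le1+|H|<2^{j+1}$, $j\ge0$. On the $j$th piece, $H^2\le4^{-j}(1+|H|)^4$. By the first bound, this piece contributes $O(4^{-j}2^{j+1}b)$. These terms sum to $O(b)$. $\square$

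Condition on $X_0$. For affine $\ell$, let $\psi_\ell=H^2\,1\{|\ell|\le|H|\}$, and put
$$
Z=\sup_\ell\Big|\sum_{i=1}^n\{\psi_\ell(X_i)-\mathbb E_\gamma\psi_\ell\}\Big| .
$$
Each set $\{|\ell|\le|H|\}$ is the intersection of two sets of the form $\{\varphi\le0\}$, with $\varphi$ in a fixed vector space of dimension $d+2$. These sets have VC dimension $O(d)$, so (F1) gives $\mathbb E[Z\mid X_0]\lesssim\sqrt{nd}$.

Fix $\Gamma>0$, and set $T=\Gamma/W^2$ and $\ell=T\omega/\kappa$. Separating the cases $T|w_i|>\kappa|H(X_i)|$ and $T|w_i|\le\kappa|H(X_i)|$ shows that
$$
\kappa|w_iH(X_i)|\le Tw_i^2+\frac{\kappa^2}T\,\psi_\ell(X_i),\qquad i\in I .
$$
Since $\omega(X_0)=W^2$, we have $\ell(X_0)=\Gamma/\kappa$. The coefficient vector of $\ell$ thus has norm at least $\Gamma/\{\kappa(1+S)\}$. Lemma A.2 gives $\mathbb E_\gamma\psi_\ell\le C\kappa(1+S)/\Gamma$.

Now sum over $I$, and extend the nonnegative last sum to the whole reservoir:
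$$
\kappa\lambda\le\Gamma+W^2\Big\{\frac{Cn\kappa^3(1+S)}{\Gamma^2}+\frac{\kappa^2Z}\Gamma\Big\}.
$$
This holds simultaneously for all $I$ and $\Gamma$. Choose $\Gamma=\{2Cn\kappa^3(1+S)\}^{1/2}+2\kappa^2Z$. The term in braces is then at most one, so $g\le\Gamma$ by (4). Finally,
$$
\mathbb E\Gamma\lesssim\big(n/d^{(3p-1)/2}\big)^{1/2}+\big(n/d^{2p-1}\big)^{1/2},
$$
and the first term dominates. $\square$

### A.4 Two lemmas for the upper bounds

Let $\mathbb L$ be the projection onto affine functions in $L^2(\nu)$. Define the leverage of the target as $\mathrm{lev}=\sup_\ell\ell(X_0)^2/\|\ell\|_2^2$, over nonzero affine $\ell$. Then
$$
|\mathbb L\psi(X_0)|\le\sqrt{\mathrm{lev}}\,\|\psi\|_2. \tag{9}
$$
The first lemma passes from the population fit to the sample fit. Its use of small-ball bounds for inverse moments is in the spirit of Mourtada (2022).

**Lemma A.3.** *Consider a distance-based rule with $k\ge17(d+1)$.*

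*(a) An event $E$ determined by $(X_0,\alpha)$ contributes at most $n^C\,\mathbb P(E)^{1/2}$ to $R$.*

*(b) Fix $(X_0,B)$ and $A\ge1$. Suppose that $\|\ell\|_{16}\le A\|\ell\|_2$ for all affine $\ell$, that $\||x|\|_{16p}\le A\sqrt d$, and that $k\ge C_A\{d^2+\log(1/\alpha)\}$. Then*
$$
\mathbb E\big[\{\hat\tau-\mathbb Lf(X_0)\}^2\mid X_0,B\big]\le C_A\,\mathrm{lev}/k .
$$

*Proof.* Condition on $(X_0,B)$, and write $\|\cdot\|_{L^a}$ for moments over the remaining randomness.

Take a block of $d+1$ matches, and form the square matrix with rows $\tilde X_i'$. The squared Frobenius norm of its inverse is $\sum_i\mathrm{dist}_i^{-2}$, where $\mathrm{dist}_i$ is the distance from row $i$ to the span of the others. Each distance equals $|\ell(X_i)|$ for a normalized $\ell$ independent of $X_i$. Lemma A.2 gives $\mathbb P(\mathrm{dist}_i\le b)\lesssim b/\alpha$.

The matrix $G$ dominates the Gram matrices of 17 independent blocks. Hence
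$$
\mathbb P(\|G^{-1}\|_{\rm op}>t)\le\Big(\frac{Cd^3}{\alpha^2t}\Big)^{17/2},\qquad\big\|\|G^{-1}\|_{\rm op}\big\|_{L^8}\lesssim d^3\alpha^{-2}. \tag{10}
$$

(a) We have $W^2\le(1+S^2)\|G^{-1}\|_{\rm op}$ and
$$
\mathrm{Loss}\le W^2+2W^2\sum_I|X_i|^{2p}/m+2S^{2p}/m .
$$
By (10), Cauchy–Schwarz and $\nu\le\gamma/\alpha$, the conditional risk is $O\{(1+S)^{2p}kd^3\alpha^{-3}\}$. Now apply Cauchy–Schwarz again, using (3) and $d\le k\le n$.

(b) Constants here may depend on $A$. Let $\Phi(x)$ be a vector of affine functions forming an orthonormal basis of the affine functions in $L^2(\nu)$. Put $\Phi_i=\Phi(X_i)$, so that $|\Phi_0|^2=\mathrm{lev}$. Define
$$
\epsilon_i=Y_i-\mathbb Lf(X_i),\qquad\hat\Sigma=k^{-1}\sum_I\Phi_i\Phi_i',\qquad U=k^{-1}\sum_I\Phi_i\epsilon_i .
$$
Then
$$
\hat\tau-\mathbb Lf(X_0)=\Phi_0'U-\{(\hat\Sigma-I_{d+1})\Phi_0\}'\hat\Sigma^{-1}U. \tag{11}
$$

For fixed $x$, $f(x)$ is a linear function of a uniform unit vector, so $\mathbb E_ff(x)^{16}\lesssim K(x,x)^8$. The moment hypotheses therefore give $\|\epsilon_i\|_{L^{16}}\lesssim1$ and $\||\Phi|\|_{16}\lesssim\sqrt d$. Given $f$, the summands of $U$ are i.i.d. and centered. The Marcinkiewicz–Zygmund inequality in Euclidean space gives
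$$
\|\Phi_0'U\|_{L^2}\lesssim\sqrt{\mathrm{lev}/k},\qquad\||U|\|_{L^8}\lesssim\sqrt{d/k},\qquad\||(\hat\Sigma-I_{d+1})\Phi_0|\|_{L^8}\lesssim\sqrt{d\,\mathrm{lev}/k}.
$$

By the Paley–Zygmund inequality, $\nu(|\ell|>\|\ell\|_2/2)\ge1/(2A^4)$ for nonzero affine $\ell$. So (F1) gives $\|\hat\Sigma^{-1}\|_{\rm op}\le16A^4$ outside an event of probability $e^{-ck}$. On that event, use $\|\hat\Sigma^{-1}\|_{\rm op}\lesssim kd\,\|G^{-1}\|_{\rm op}$ and (10). The $L^4$ norm of $\|\hat\Sigma^{-1}\|_{\rm op}$ is thus $O(1+kd^4\alpha^{-2}e^{-ck/8})=O(1)$.

By Hölder's inequality, the last term of (11) has $L^2$ norm $O(d\sqrt{\mathrm{lev}}/k)$. This is $O(\sqrt{\mathrm{lev}/k})$, because $k\ge d^2$. $\square$

**Lemma A.4.** *Suppose that, up to a null set, membership in $B$ depends only on $s=u'x$ and $t=v'x$, where $v\perp u$ is a unit vector. Let $P_j=\mathrm{He}_j(s)\mathrm{He}_{p-j}(t)$. Then*
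$$
\mathbb E_f\{\mathbb Lf(X_0)-f(X_0)\}^2\lesssim d^{-p}\sum_{j=0}^p\big\{\mathbb LP_j(X_0)-S^p1\{j=p\}\big\}^2 .
$$
*Moreover, $\mathbb LP_j$ and $\mathrm{lev}$ may be computed within the span of $1,s,t$. Up to a change in $A$, the condition on affine functions in Lemma A.3(b) need only be checked on that span.*

*Proof.* Use orthonormal coordinates $(s,t,y)$. Under $\nu$, the vector $y$ is standard Gaussian and independent of $(s,t)$. At the target, $y=0$. This proves the last two assertions.

Write $f=\sum_{|\beta|=p}a_\beta x^\beta$ in these coordinates, so that $f(X_0)=a_{(p,0,\dots,0)}S^p$. Since $f$ is harmonic, $f=e^{-\Delta/2}f=\sum a_\beta\mathrm{He}_\beta$, where $\mathrm{He}_\beta$ is the product Hermite polynomial. Thus $a_\beta=\langle f,\mathrm{He}_\beta\rangle/\beta!$, and $\mathbb E_fa_\beta^2\le1/D$.

A term that involves $y$ is orthogonal to all functions of $(s,t)$. Its projection is linear in $y$ and vanishes at the target. The remaining $p+1$ terms are the $P_j$, and Cauchy–Schwarz completes the proof. $\square$

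In the next three proofs we restrict to $|\alpha n/k-1|\le1/2$. By (3) and Lemma A.3(a), the complement contributes $O(n^Ce^{-ck})$, which is $O(d^{-1})$ in each case.

### A.5 Proof of the formula for cosine matching in Theorem 3.2

Let $\chi=s/|x|$, and let $\chi_\alpha$ be its upper $\alpha$-quantile under $\gamma$. Since $\alpha\le1/2$, the ball is, up to a null set, the convex cone $\{\chi\ge\chi_\alpha\}$. Under $\nu$, the radius $|x|$ keeps its original law and is independent of $\chi$.

**Mean and variance of $s$.** Under $\gamma$, $\chi$ has density $b_d(1-a^2)^{(d-3)/2}$ with $b_d\asymp\sqrt d$. For $0\le a\le1$,
$$
\{1-(a+1/b_d)^2\}_+^{(d-2)/2}\le\gamma(\chi\ge a)\le(1-a^2)^{(d-2)/2}.
$$
The lower bound follows by integrating over $[a,a+1/b_d]$. The upper bound is the exact probability that $x_1^2+x_2^2\ge a^2|x|^2$. Therefore $\chi_\alpha=\sqrt{1-\alpha^{2/(d-2)}}+O(d^{-1/2})$, uniformly in $\alpha\le1/2$.

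For $0<t\le1$, we have $|(\alpha t)^{2/(d-2)}-(k/n)^{2/d}|\lesssim(1+|\log t|)/d$. Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we obtain
$$
\mathbb E_\nu\chi=\int_0^1\chi_{\alpha t}\,dt=\rho+O(d^{-1/2}),\qquad\mu=\mathbb E_\nu s=\rho\sqrt d+O(1).
$$

Let $\sigma^2=\mathrm{Var}_\nu s$. By (F2), $\sigma\le1$. Conditioning on $|x|$ gives $\sigma^2\ge\mathrm{Var}(|x|)(\mathbb E_\nu\chi)^2\gtrsim1/d$, because $\mathbb E_\nu\chi\ge\mathbb E_\gamma|\chi|$.

**Population fit.** Use the decomposition (8). By (F2), $\|Q_1\|_2\lesssim d^{(p-2)/2}\sigma^2$. By (1), $|Q_2|\lesssim|x|^p/d$ and $|\nabla Q_2|\lesssim|x|^{p-1}/d$. Hence $|\mathbb E_\nu Q_2|\lesssim d^{(p-2)/2}$, and (F2) gives
$$
(\mathrm{Var}_\nu Q_2)^{1/2}\lesssim d^{(p-3)/2}\lesssim d^{(p-2)/2}\sigma .
$$
By symmetry, $\mathbb LH$ is the simple regression of $H$ on $s$. The remainder $Q_1+Q_2$ has mean and regression slope $O(d^{(p-2)/2})$. Thus
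$$
\mathbb LH(X_0)=\mu^p+p\mu^{p-1}(S-\mu)+O\{d^{(p-2)/2}(S+\sqrt d)\}.
$$

Averaging $f$ over the orthogonal maps fixing $u$ yields $f(u)H$, and does not change $\mathbb Lf(X_0)$. It follows that
$$
f(X_0)-\mathbb Lf(X_0)=f(u)\{S^p-\mathbb LH(X_0)\},\qquad\mathbb E_ff(u)^2=1/m .
$$
Every fixed moment of $S-\sqrt d$ is bounded, and $m=d^p\{1+O(1/d)\}$. So this error has root mean square $1-p\rho^{p-1}+(p-1)\rho^p+O(d^{-1/2})$.

**Sampling error.** We have $\mathrm{lev}=1+(S-\mu)^2/\sigma^2\lesssim d(S^2+d)$. Lemma A.3(b) applies by (F2) and $\log(1/\alpha)\le d^2$. The root mean square of $\hat\tau-\mathbb Lf(X_0)$ is therefore $O(d/\sqrt k)=O(d^{-1/2})$. The triangle inequality completes the proof. $\square$

### A.6 Proof of the upper bound in Theorem 3.3

Put $z=Md^{(p-1)/(2p+2)}$, $k=d^{p+1}$ and $n=\lceil ke^{5z^2}\rceil$. Then $z=o(\sqrt d)$, and $\log n\le6z^2$ for large $d$. Constants below do not depend on $M$, provided $d$ is large in terms of $M$.

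If $S^2/d\notin[1/2,2]$, use Euclidean distance. By Lemma A.3(a), this case contributes $n^Ce^{-cd}=o(1)$.

**The rule.** Otherwise, choose a unit vector $v\perp u$ measurably, and let $t=v'x$. Define the affine function $q=S^p(1-t)$, which equals $S^p$ at the target. For $s<S$, put
$$
\zeta=\frac{S^p-q}{S-s},\qquad\zeta_j=\frac{S^p-(jz)^p}{S-jz}\quad(j=1,2,3).
$$
Set $\delta(X_0,X_0)=0$. For $x\ne X_0$, set
$$
\delta(x,X_0)=\min\Big\{1+|x-X_0|,\ \min_{j:\,jz\le s<S}e^{(9-j^2)z^2/2}|\zeta-\zeta_j|\Big\},
$$
where an empty minimum is $+\infty$.

Moving from a point with $s<S$ toward the target increases $s$ and preserves $\zeta$. So all balls are star-shaped. Each level set of $\delta$ lies in a finite union of spheres and hyperplanes, so there are no atoms.

**The matches.** We have $\zeta_j\sim S^{p-1}$ and $\zeta_{j+1}-\zeta_j\ge zS^{p-2}$. Apart from the target, a ball of radius $h<1$ therefore consists of the three disjoint wedges
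$$
\{jz\le s<S,\ |\zeta-\zeta_j|\le he^{(j^2-9)z^2/2}\}.
$$
On them, $0\le t\le2$. With $\phi$ the standard normal density, $(s,\zeta)$ has density $\phi(s)\phi(t)(S-s)/S^p$ under $\gamma$. Hence each wedge has measure of order $hS^{1-p}z^{-1}e^{-9z^2/2}$. Conditional on wedge $j$, every fixed moment norm of $s-jz$ is $O(1/z)$.

Since $\alpha\le\frac32e^{-5z^2}$, the radius of $B$ is at most $1/z$ for large $d$. Each wedge then has $\nu$-probability at least $c$. On wedge $j$,
$$
q-(jz)^p=\zeta_j(s-jz)-(\zeta-\zeta_j)(S-s).
$$
Every fixed moment norm of this difference is $O(S^{p-1}/z)=O(\eta z^p)$, where $\eta=M^{-(p+1)}$.

**The fit.** On wedge $j$, the vector $(1,s/z,q/z^p)$ is thus within $O(\eta)$ of $(1,j,j^p)$ in $L^{16}$. The three vectors $(1,j,j^p)$ are linearly independent. For $M\ge C$, the Gram matrix of $(1,s/z,q/z^p)$ therefore has eigenvalues of order one.

It follows that Lemma A.3(b) applies with $A=O(1)$, and that $\sqrt{\mathrm{lev}}\lesssim(S/z)^p$. Also $\|P_p-q\|_2\lesssim\eta z^p$, and $\|P_j\|_2\lesssim z^{p-1}$ for $j<p$. Since $\mathbb Lq(X_0)=S^p$, (9) gives
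$$
|\mathbb LP_p(X_0)-S^p|\lesssim\eta S^p,\qquad|\mathbb LP_j(X_0)|\lesssim S^p/z\quad(j<p).
$$
Lemmas A.3 and A.4 yield $R\lesssim\eta^2+z^{-2}+d^p/k+o(1)\lesssim\eta^2$ for large $d$. $\square$

### A.7 Proof of the upper bound in Theorem 3.4

Let $b=u'Ju$. Restrict to $|S^2/d-1|\le d^{-1/4}$ and $|b|\le d^{-1/4}$. The complement has probability $O(e^{-c\sqrt d})$, so it contributes $o(1)$ by Lemma A.3(a).

Limits below are taken as $d\to\infty$ with $\eta$ fixed, and are uniform over the remaining $(X_0,B)$. Constants do not depend on $\eta$, provided $d$ is large in terms of $\eta$.

**Coordinates.** Write $Ju=bu+\sqrt{1-b^2}\,v$ with $v\perp u$ a unit vector, and let $t=v'x$. The linear term of $\Psi(x,X_0)$ is
$$
q(x)=d^{p/2-1}S\big\{(1+b/\eta)s+\sqrt{1-b^2}\,t/\eta\big\}.
$$
Thus $q(X_0)\sim S^p$. Solving for $t$ gives $t=a_2q-a_1s$, where $a_1\to\eta$ and $a_2\sim\eta d^{-(p-1)/2}$.

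**The matches.** Up to a null set, $B=\{|\Psi|\le h\}$ for some $h$, where $\Psi=q-\mathrm{He}_p(Ss/\sqrt d)$. Under $\gamma$, the pair $(s,\Psi)$ has density
$$
a_2\,\phi(s)\,\phi\big(a_2\{\mathrm{He}_p(Ss/\sqrt d)+\Psi\}-a_1s\big).
$$
The last factor is bounded. It converges to $\phi(\eta s)$, uniformly for bounded $s$ and $|\Psi|\le1$. By dominated convergence, uniformly in $0<h\le1$,
$$
\gamma(|\Psi|\le h)\sim\frac{2ha_2}{\sqrt{2\pi(1+\eta^2)}} .
$$
Since $\alpha\le\frac32\eta^2d^{-(p-1)/2}$, we obtain $h\le3\eta$ for large $d$.

The same argument shows that the moments of $s$ under $\nu$ converge to those of $N(0,(1+\eta^2)^{-1})$. For large $d$, each fixed moment of $s$ is thus within $O(\eta)$ of its standard normal value. For each fixed $a$, we also have
$$
\|q-\mathrm{He}_p(s)\|_a+\|t\|_a\lesssim\eta .
$$

**The fit.** By Hermite orthogonality, the Gram matrix of $(1,s,q)$ is $\mathrm{diag}(1,1,p!)+O(\eta)$. In the same way,
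$$
\|P_j\|_2\lesssim1,\qquad\mathbb E_\nu[qP_j]=p!\,1\{j=p\}+O(\eta).
$$
For $\eta\le c$, the coefficient of $q$ in $\mathbb LP_j$ is therefore $1\{j=p\}+O(\eta)$, and the other two coefficients are $O(1)$. Since $p\ge2$, evaluation at the target gives
$$
\mathbb LP_j(X_0)=S^p1\{j=p\}+O(\eta S^p).
$$

The same bounds show that $\mathrm{lev}\lesssim d^p$ and that Lemma A.3(b) applies with $A=O(1)$. Lemmas A.3 and A.4 give $R\lesssim\eta^2+d^p/k+o(1)\lesssim\eta^2$. $\square$

### A.8 Proof of Proposition 3.5

**Lower bound.** Take $\ell_0=0$ and write $\hat\tau=\hat r(X_0)$. We may assume $\hat r\in L^2(\gamma)$. Let $\hat e$ be a unit vector in the direction of its projection onto $\mathcal H_p$, chosen arbitrarily if the projection is zero. Then $\|\hat r-f\|^2\ge1-\langle\hat e,f\rangle^2$.

Let $\mathbb Q$ be the law under which $Y_i=\xi_i$, so that $f$ is independent of the data. The Kullback–Leibler divergence of the true joint law from $\mathbb Q$ is $n/2$. Under $\mathbb Q$, the even moments of $\sqrt D\langle\hat e,f\rangle$ are at most those of $N(0,1)$. Hence $\mathbb E_{\mathbb Q}\exp(D\langle\hat e,f\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb E\langle\hat e,f\rangle^2\le(2n+2)/D$.

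**Upper bound.** Fit an unmatched regression $\hat\ell$ on half of the reservoir. Lemma A.3(b), with $B=\mathbb R^d$, gives $\mathbb E\|\hat\ell-\ell_0\|^2\lesssim d/n$.

On the other half, let $\hat f$ be the average of $D\{Y_i-\hat\ell(X_i)\}K(\cdot,X_i)$. The function $DK$ is the reproducing kernel of $\mathcal H_p$, and affine functions are orthogonal to that space. So $\hat f$ is conditionally unbiased for $f$, and
$$
\mathbb E\|\hat f-f\|^2\lesssim\frac Dn\,\mathbb E\Big[\{Y-\hat\ell(X)\}^2\frac{|X|^{2p}}m\Big]\lesssim\frac Dn,
$$
where $(X,Y)$ is a fresh experiment. The prediction $\hat\ell(X_0)+\hat f(X_0)$ has risk $O(d^p/n)$. $\square$
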